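# Testing dimension in multivariate response sliced inverse regression with data-driven weights and many responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate response sliced inverse regression pools the kernel matrices of $q$ responses. Its weighted chi-squared test for dimension requires a fixed $q$ and weights that converge to constants. We maximize the test statistic over the weights and approximate the result, in Lévy distance, by a maximum of weighted chi-squared variables and by a sign-flip bootstrap. The number of predictors is fixed, the slices are nonrandom with probabilities bounded below, and the responses may be arbitrarily dependent. Let $\ell=\log(3q)$ and let $\lambda$ be the strength of the weakest direction. For bounded standardized predictors the conditions are $\ell^3=o(n)$ and $\ell^3=o(n\lambda)$, and neither $o$ can be replaced by $O$. A modified critical value with an arbitrarily small fixed margin controls the asymptotic level for all data-driven weights, with no condition on $\lambda$. The maximized statistic detects a further direction at the optimal order $\ell/n$.

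*Keywords:* Bootstrap; Dimension reduction; Multivariate response; Rank test; Sliced inverse regression

## 1. Introduction

Sufficient dimension reduction replaces a predictor $\mathbf X\in\mathbb R^p$ by a few linear combinations that retain its information about a response. For sliced inverse regression (SIR), Li (1991) chose their number by testing whether the smallest eigenvalues of a kernel matrix vanish. Bura and Cook (2001) found the weighted chi-squared limit of that statistic for nonnormal predictors.

With a response $\mathbf Y\in\mathbb R^q$, one can slice each coordinate separately and average the $q$ kernel matrices (Aragon, 1997); see Dong et al. (2022) for a review. Lue (2009) chose the weights by preliminary tests, called the method mrSIR, and derived a weighted chi-squared test for it in his Theorem 1. That derivation needs $q$ to be fixed and the weights to converge to constants. The second requirement fails for his weights when some responses are irrelevant (Section 5.1).

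Later dimension and rank tests include those of Bura and Yang (2011), Nordhausen et al. (2022) and Chen and Fang (2019). They concern matrices of fixed size, and Chen and Fang leave growing dimensions open. Kargin (2015) allows many responses in a linear model with independent Gaussian errors. Belloni et al. (2018) study profiled maxima of many moment inequalities, which are close in form to our statistic. We know of no null approximation for the pooled SIR statistic that is simultaneous over the weights and allows $q$ to exceed every power of $n$.

In this article we give one. We take $p$ fixed and use nonrandom slices with probabilities bounded below. Put $\ell=\log(3q)$, and let $\lambda$ be the largest value that the weights can give to the last nonzero population eigenvalue. For bounded standardized predictors the results are as follows.

- If $\ell^3=o(n)$ and $\ell^3=o(n\lambda)$, the statistic maximized over the weights is approximated by a maximum of weighted chi-squared variables and by a bootstrap (Theorem 1).
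- Both conditions are sharp for the weighted chi-squared approximation (Propositions 3 and 4). The condition on $\lambda$ is specific to rank testing and matters however slowly $q$ diverges.
- If only $\ell^3=o(n)$, a modified test with a small fixed margin keeps its asymptotic level. It detects a further direction of strength much larger than $\ell/n$, and this order is optimal (Corollary 2 and Proposition 5).

Unbounded predictors are covered by a Lindeberg condition. The fixed-$q$ theorem for weights with positive constant limits is then a special case under second moments.

Section 2 gives the background. Section 3 introduces the maximized statistic, and Section 4 derives the test. Section 5 examines the conditions through examples, and Section 6 concludes.

Throughout, $\mathbf Z=\Sigma_{\mathbf X}^{-1/2}(\mathbf X-E\mathbf X)$, $|\cdot|$ is the Euclidean or Frobenius norm, and $\rho_j(A)$ is the $j$th largest eigenvalue of $A$. The letter $K$ denotes constants free of $n$. The $e_i$ are independent random signs, independent of the data, and $E^*$ is expectation given the data. The Lévy distance $L(U,V)$ is the infimum of the $\delta>0$ such that
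$$\Pr(U\le t-\delta)-\delta\le\Pr(V\le t)\le\Pr(U\le t+\delta)+\delta\quad\text{for all }t.$$
We write $L^*$ when the law of the first variable is conditional on the data.

## 2. Regression context

### 2.1. The pooled subspace

We observe $n$ iid copies of $(\mathbf X,\mathbf Y)$. Their law and $q$ may depend on $n$. Let $\tilde Y_w\in\{1,\dots,h_w\}$ record the slice of $Y_w$ in a nonrandom partition. Define vectors $f_w$ and $g_w$ by
$$f_{wk}=\Pr(\tilde Y_w=k)^{1/2},\qquad g_{wk}=(1\{\tilde Y_w=k\}-f_{wk}^2)/f_{wk}.$$
The SIR matrix of $\tilde Y_w$ is $\Theta_w=C_wC_w'$, where $C_w=E(\mathbf Zg_w')$. For $a$ in the probability simplex, put $\Theta(a)=\sum_wa_w\Theta_w$.

Let $\kappa$ be the dimension of the span of the columns of all the $C_w$. Let $(\Gamma_1,\Gamma_0)$ be an orthogonal matrix whose first $\kappa$ columns span this space, and put $M_w=\Gamma_1'C_w$.

Under the linearity condition this pooled subspace lies in the central subspace. Equality is an additional assumption, because the marginal central subspaces need not span the joint one, contrary to Proposition 1 of Lue (2009). For instance, let $Y_1$ be an independent random sign and $Y_2=Y_1\,\mathrm{sign}(Z_1)$, with $\mathbf Z$ normal. Our results concern $\kappa$ and do not use the linearity condition.

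### 2.2. The weighted chi-squared test

Let $\hat{\mathbf Z}_i$ be the predictors standardized by their sample mean and covariance, with divisor $n$. Define $\hat g_{iw}$ using the sample slice proportions, with entry zero for an empty slice. Put $\hat C_w=n^{-1}\sum_i\hat{\mathbf Z}_i\hat g_{iw}'$, form $\hat\Theta_w$ and $\hat\Theta(a)$ accordingly, and let
$$\hat T_m(a)=n\sum_{j>m}\rho_j\{\hat\Theta(a)\}.$$

Let $G=(G_w)$ be a centered Gaussian array with the covariance of $\xi=(\Gamma_0'\mathbf Zg_w')_{w\le q}$, and define
$$\chi(a)=\min_D\sum_wa_w|G_w-DM_w|^2,\tag{1}$$
where $D$ is $(p-\kappa)\times\kappa$. This is the squared length of a projected Gaussian vector, so it is a weighted sum of independent $\chi_1^2$ variables. For fixed positive weights, it is the limit of $\hat T_\kappa(a)$ given by the reduction of Eaton and Tyler (1994), on which Lue's theorem rests.

### 2.3. Approximation of maxima

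Chernozhukov et al. (2013) developed Gaussian and bootstrap approximations for the largest of $d$ sample means. Chernozhukov et al. (2022) required $\log^5(dn)=o(n)$. For bounded summands with unrestricted covariance, Chernozhukov et al. (2026) obtained the sharp Gaussian rate $(\log^3d/n)^{1/2}$; see also Lopes and Masini (2026).

We need a related bound that has no lower restriction on variances and also covers sign flips. We claim no novelty for this tool, and prove it in the Appendix for completeness.

**Lemma 1.** *Let $U_1,\dots,U_n$ be iid centered vectors in $\mathbb R^d$, $d\ge2$, with coordinates bounded by $b$ in absolute value. Put $S=\sum U_i$ and $S^*=\sum e_iU_i$, and let $S^G\sim N(0,\operatorname{var}S)$. For any $c\in\mathbb R^d$ and $\psi(x)=\max_j(x_j+c_j)$,*
$$|E\psi(S)-E\psi(S^G)|\le152\,b\log d,$$
$$E|E^*\psi(S^*)-E\psi(S^G)|\le152\,b\log d+(b\,E\max_jS_j^*)^{1/2}.$$

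## 3. Multivariate response SIR over a family of weights

Let $\mathscr A$ be a compact convex subset of the simplex. For $0\le m<p$ define
$$\hat T_m=\max_{a\in\mathscr A}\hat T_m(a).$$
A valid critical value for $\hat T_m$ is also valid for $\hat T_m(\hat a)$, however $\hat a\in\mathscr A$ was chosen. This is the simultaneous approach to selection of Berk et al. (2013).

For arrays $x=(x_w)$ and $y=(y_w)$, whose $w$th blocks have $h_w$ columns, write
$$\|x\|^2=\max_{a\in\mathscr A}\sum_wa_w|x_w|^2,\qquad N(x,y)=\min_D\|x-Dy\|.$$
Matrices multiply arrays block by block. Note that $\|x\|\le|x|_\infty:=\max_w|x_w|$, and that $N(\cdot,y)$ is a seminorm bounded by $\|\cdot\|$. If $y$ has no rows, $N(x,y)=\|x\|$.

Ky Fan's principle and the minimax theorem give
$$\hat T_m=n\min\{\|P^{1/2}\hat C\|^2:\ 0\preceq P\preceq I,\ \operatorname{tr}P=p-m\}.\tag{2}$$
A convex program of this type appears in fair principal component analysis (Samadi et al., 2018). Let $\hat P$ be any minimizer.

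The maximizing weights may leave $\Theta(a)$ without an eigenvalue gap, so the usual perturbation expansion is unavailable. The next two propositions take its place.

**Proposition 1.** *Let $(V_1,V_0)$ be orthogonal, where $V_1$ has $m$ columns, and put $\delta=\operatorname{tr}(V_1'\hat PV_1)$. Then*
$$(1-\delta)N(V_0'\hat C,V_1'\hat C)^2\le\hat T_m/n\le N(V_0'\hat C,V_1'\hat C)^2,\qquad|\hat P-V_0V_0'|^2\le2\delta.$$

**Proof.** Given $D$, let $A=V_0-V_1D'$. Since $A'A\succeq I$, the projection $P=A(A'A)^{-1}A'$ satisfies $P\preceq AA'$. Inserting it in (2) proves the upper bound.

For the lower bound assume $\delta<1$, and write $P_{ij}=V_i'\hat PV_j$. The matrix $I-P_{00}$ is positive semidefinite with trace $\delta$, so $P_{00}\succeq(1-\delta)I$. Completing the square gives
$$v'\hat Pv\ge(1-\delta)|V_0'v+P_{00}^{-1}P_{01}V_1'v|^2.$$
Apply this to every column of $\hat C$. Finally,
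$$|\hat P-V_0V_0'|^2=\operatorname{tr}\hat P^2+(p-m)-2\operatorname{tr}P_{00}\le2\delta.\qquad\square$$

For $\kappa\ge1$ define $\lambda=\max_{a\in\mathscr A}\rho_\kappa\{\Theta(a)\}$. Evaluating at the maximizing $a$ gives
$$\|DM\|\ge\lambda^{1/2}|D|\quad\text{for every }D\text{ with }\kappa\text{ columns}.\tag{3}$$

**Proposition 2.** *If $\lambda>0$ and $\|H\|\le\lambda^{1/2}/2$, then*
$$|N(x,M+H)-N(x,M)|\le4\lambda^{-1/2}\|H\|\,\|x\|.$$

**Proof.** For $y=M$ or $y=M+H$, a minimizer $D$ satisfies $\lambda^{1/2}|D|/2\le\|Dy\|\le2\|x\|$. At this $D$ the two objective functions differ by at most $|D|\,\|H\|$. $\square$

## 4. Simultaneous weighted chi-squared test for rank

We use the following conditions.

**(C1)** The dimension $p$ is fixed, and $f_{wk}\ge f_0$ for a fixed $f_0>0$. The set $\mathscr A$ is the convex hull of a nonrandom compact set of weight vectors, each with at most $s$ nonzero entries, where $s$ is fixed.

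**(C2)** For every $u>0$, $\ \ell^2E[|\mathbf Z|^2\,1\{|\mathbf Z|^2>un/\ell^3\}]\to0$.

**(C3)** Either $\kappa=0$ or $n\lambda/\ell^3\to\infty$.

The whole simplex satisfies (C1) with $s=1$. For fixed $q$, every compact convex $\mathscr A$ is allowed. Condition (C2) holds in each of these cases:

- the law is fixed and has finite second moments;
- $\mathbf Z$ is uniformly bounded and $\ell^3=o(n)$;
- $\mathbf Z$ is uniformly sub-Gaussian and $\ell^3\log n=o(n)$;
- $E|\mathbf Z|^4$ is bounded and $\ell^5=o(n)$.

Write $N(x)=N(x,M)$. By (1) and the minimax theorem,
$$\chi:=\max_{a\in\mathscr A}\chi(a)=N(G)^2.$$
Let $\hat\Gamma_0$ contain the leading $p-m$ eigenvectors of $\hat P$, and let $\hat\Gamma_1$ contain the others. The bootstrap statistic is
$$T_m^*=N(\hat\Gamma_0'\hat W^*,\hat\Gamma_1'\hat C)^2,\qquad\hat W_w^*=n^{-1/2}\sum_ie_i\hat{\mathbf Z}_i\hat g_{iw}'.\tag{4}$$
For fixed $\alpha\in(0,1)$, let $\hat c_m$ be its conditional $1-\alpha$ quantile.

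### 4.1. Development

Assume (C1) and (C2). Condition (C3) enters only in Step 2. By passing to subsequences we may take $\kappa$ constant. Orders of arrays refer to $|\cdot|_\infty$ and to the joint law of the data and signs. By Markov's inequality, an $o_p(1)$ change in a bootstrap variable changes $L^*$ by $o_p(1)$.

We use a standard consequence of symmetrization and the sub-Gaussian maximal inequality. Let $\zeta_i$ be iid centered arrays with $O(q)$ entries. If $x$ is $n^{-1/2}\sum\zeta_i$, or the centered Gaussian array with the same covariance, then
$$E|x|_\infty\le K(\ell\,E|\zeta_1|_\infty^2)^{1/2}.\tag{5}$$

*Step 1: expansion of the slice means.* Since $E|\mathbf Z|^2=p$, (C2) forces $\ell^3/n\to0$. It also provides $B=B_n$ such that
$$B^2\ell^3/n\to0,\qquad\ell^2\tau\to0,\qquad\text{where }\tau=E[|\mathbf Z|^21\{|\mathbf Z|>B\}].\tag{6}$$
Truncation at $B$ gives $E|\hat\Sigma_{\mathbf Z}-I|\le B(p/n)^{1/2}+2\tau+p/n$. Hence $R:=\hat\Sigma_{\mathbf Z}^{-1/2}=I+o_p(1/\ell)$. The construction is invariant under a common rotation of the $\hat{\mathbf Z}_i$, so we may take $\hat{\mathbf Z}_i=R(\mathbf Z_i-\bar{\mathbf Z})$.

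We have $|g_w|\le1/f_0$ and $\hat g_{iw}=\Lambda_w(g_{iw}-\bar g_w)$, where $\Lambda_w=\operatorname{diag}(f_{wk}/\hat f_{wk})$. By (5), both $\bar g_w$ and $\Lambda_w-I$ are $O_p\{(\ell/n)^{1/2}\}=o_p(1/\ell)$, uniformly in $w$. Therefore
$$\hat C_w=R\Big(n^{-1}\sum_i\mathbf Z_ig_{iw}'-\bar{\mathbf Z}\bar g_w'\Big)\Lambda_w=RC_w+H_w,\qquad H=O_p\{(\ell/n)^{1/2}\}.\tag{7}$$

Define
$$\tilde\Gamma_1=R\Gamma_1(\Gamma_1'R^2\Gamma_1)^{-1/2},\qquad\tilde\Gamma_0=R^{-1}\Gamma_0(\Gamma_0'R^{-2}\Gamma_0)^{-1/2}.$$
Together they form an orthogonal matrix, and $\tilde\Gamma_j=\Gamma_j+o_p(1/\ell)$. Let $W=n^{-1/2}\sum\xi_i$ and $W^*=n^{-1/2}\sum e_i\xi_i$. Both are $O_p(\ell^{1/2})$ by (5). The factor $R$ in (7) cancels against $\tilde\Gamma_0$, which gives
$$\sqrt n\,\tilde\Gamma_0'\hat C=W+o_p(\ell^{-1/2}).\tag{8}$$
Similarly,
$$\hat W_w^*=R\,n^{-1/2}\sum_ie_i(\mathbf Z_i-\bar{\mathbf Z})(g_{iw}-\bar g_w)'\Lambda_w.$$
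The terms containing $\bar{\mathbf Z}$ or $\bar g_w$ are $O_p\{(\ell/n)^{1/2}\}$. Thus
$$\hat W^*=O_p(\ell^{1/2}),\qquad\Gamma_0'\hat W^*=W^*+o_p(\ell^{-1/2}).\tag{9}$$

*Step 2: reduction to a fixed seminorm.* Let $m=\kappa<p$ and assume (C3). We show that
$$\hat T_\kappa^{1/2}=N(W)+o_p(\ell^{-1/2}),\qquad(T_\kappa^*)^{1/2}=N(W^*)+o_p(\ell^{-1/2}).\tag{10}$$
For $\kappa=0$ this follows at once from (8) and (9), so let $\kappa\ge1$.

Proposition 1 and (8) give $\hat T_\kappa=O_p(\ell)$. By (2), (3) and (7),
$$\lambda^{1/2}|\hat P^{1/2}R\Gamma_1|\le\|\hat P^{1/2}RC\|\le(\hat T_\kappa/n)^{1/2}+\|H\|.$$
Consequently $\delta=\operatorname{tr}(\tilde\Gamma_1'\hat P\tilde\Gamma_1)=O_p\{\ell/(n\lambda)\}=o_p(\ell^{-2})$.

Among projections of rank $p-\kappa$, the matrix $\hat\Gamma_0\hat\Gamma_0'$ is nearest to $\hat P$. By Proposition 1 it is within $2(2\delta)^{1/2}$ of $\tilde\Gamma_0\tilde\Gamma_0'$. Since (4) does not depend on the orthonormal bases chosen for the two subspaces, we may take $\hat\Gamma_j=\Gamma_j+o_p(1/\ell)$.

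Let $V_1$ be $\tilde\Gamma_1$ or $\hat\Gamma_1$. Then
$$V_1'\hat C=A(M+A^{-1}V_1'H),\qquad A=V_1'R\Gamma_1=I+o_p(1).$$
The left factor $A$ is absorbed by the minimization over $D$. Proposition 2 and (C3) give, uniformly in $x$,
$$N(x,V_1'\hat C)=N(x)+o_p(1/\ell)\|x\|.$$
Together with Proposition 1, (8) and (9), this proves (10).

*Step 3: removal of the minimization.* Fix $\eta\in(0,1/2)$. By (C1), $\|\cdot\|$ is the maximum of at most $(q+1)^s$ seminorms, each depending on at most $s$ blocks. The dual ball of each has bounded dimension, so it has an $(\eta/\ell)$-net, in the dual norm, of at most $(3\ell/\eta)^K$ points. We obtain linear functionals $u_1,\dots,u_J$ such that
$$(1-\eta/\ell)\|x\|\le\max_ju_j(x)\le\|x\|.$$

Put $N_\eta(x)=\min_D\max_ju_j(x-DM)$. By linear programming duality, $N_\eta(x)$ is the maximum of $\sum_j\mu_ju_j(x)$ over the polytope
$$\mu\ge0,\qquad\sum_j\mu_j=1,\qquad\sum_j\mu_ju_j(DM)=0\ \text{ for all }D.$$
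There are at most $r=\kappa(p-\kappa)+1$ equality constraints. Each vertex therefore has at most $r$ nonzero coordinates and is determined by its support. There are $d\le(J+1)^r$ vertices, and so
$$N_\eta=\max_{j\le d}v_j,\qquad(1-\eta/\ell)N\le N_\eta\le N,\qquad\log d\le K\{\ell+\log(1/\eta)\}.\tag{11}$$
Each $v_j$ is a nonrandom linear functional of at most $rs$ blocks. It satisfies $|v_j(x)|\le\|x\|$ and vanishes on every $DM$.

*Step 4: Gaussian approximation.* Let $\xi^\circ$ be $\xi1\{|\mathbf Z|\le B\}$ minus its mean. Define $W^\circ$ and $W^{*\circ}$ from $\xi^\circ$, and let $(G,G^\circ)$ be centered Gaussian with the covariance of $(\xi,\xi^\circ)$. By (5) and (6), truncation changes each of $W$, $W^*$ and $G$ by $O_p\{(\ell\tau)^{1/2}\}=o_p(\ell^{-1/2})$.

Let $Q$, $Q^*$ and $Q^G$ be the values of $\ell^{1/2}N_\eta$ at $W^\circ$, $W^{*\circ}$ and $G^\circ$. Apply Lemma 1 to the coordinates $(\ell/n)^{1/2}v_j(\xi_i^\circ)$ with offsets $-t$, together with one zero coordinate with offset zero. We may take $b=2B(\ell/n)^{1/2}/f_0$, so $b\ell\to0$ by (6). Also $EQ^*=O(\ell)$ by (5). Hence, uniformly in $t$,
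$$E(Q-t)_+-E(Q^G-t)_+\to0,\qquad E|E^*(Q^*-t)_+-E(Q^G-t)_+|\to0.$$

For fixed $u>0$, the same limits hold for the function
$$\varphi_t(x)=\{(x-t)_+-(x-t-u)_+\}/u,$$
which lies between $1\{x\ge t+u\}$ and $1\{x>t\}$. Thus $L(Q,Q^G)\to0$.

Both $E^*\varphi_t(Q^*)$ and $E\varphi_t(Q^G)$ decrease continuously from 1 to 0 as $t$ increases. Compare them at points where the second equals $1/k,\dots,(k-1)/k$. By monotonicity their uniform distance is at most $1/k+o_p(1)$. Thus $L^*(Q^*,Q^G)\to0$ in probability.

By (11), replacing $N_\eta$ by $N$ changes these variables by at most $\eta\,O_p(1)$, where the $O_p(1)$ term does not depend on $\eta$. Letting $\eta\downarrow0$ gives
$$L\{\ell^{1/2}N(W),\ell^{1/2}N(G)\}\to0,\qquad L^*\{\ell^{1/2}N(W^*),\ell^{1/2}N(G)\}\to_p0.\tag{12}$$
The variables in (12) are $O_p(\ell)$, and $t\mapsto t^2/\ell$ is increasing and $2K$-Lipschitz on $[0,K\ell]$. So (12) also holds with $N^2$ in place of $\ell^{1/2}N$. Steps 3 and 4 remain valid when $M$ is replaced by zero.

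Combining (10) and (12) gives the main result.

**Theorem 1.** *Assume (C1)–(C3) and $\kappa<p$. Whatever the dependence among the responses,*
$$L(\hat T_\kappa,\chi)\to0,\qquad L^*(T_\kappa^*,\chi)\to_p0,$$
*where $\chi=\max_{a\in\mathscr A}\chi(a)$. For every fixed $\varepsilon>0$,*
$$\limsup\Pr(\hat T_\kappa>\hat c_\kappa+\varepsilon)\le\alpha\le\liminf\Pr(\hat T_\kappa>\hat c_\kappa-\varepsilon).\tag{13}$$
*In particular, $\limsup\Pr\{\hat T_\kappa(\hat a)>\hat c_\kappa+\varepsilon\}\le\alpha$ for every data-dependent $\hat a\in\mathscr A$.*

To verify (13), let $F$ be the distribution function of $\chi$. When $L^*(T_\kappa^*,\chi)<\delta$,
$$F^{-1}(1-\alpha-\delta)-\delta\le\hat c_\kappa\le F^{-1}(1-\alpha+\delta)+\delta.$$
Apply $L(\hat T_\kappa,\chi)\to0$ at these nonrandom bounds, and let $\delta\downarrow0$.

For a fixed law and $\mathscr A=\{a\}$ with positive entries, Theorem 1 says that $\hat T_\kappa(a)$ converges in distribution to $\chi(a)$. The same is true of $\hat T_\kappa(\hat a)$ when $\hat a\to_pa$, because it lies between $\min_w(\hat a_w/a_w)\hat T_\kappa(a)$ and $\max_w(\hat a_w/a_w)\hat T_\kappa(a)$. This recovers Lue's weighted chi-squared limit.

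The margin $\varepsilon$, a device of Andrews and Shi (2013), allows for degenerate cases such as $\chi=0$. It can be dropped when small groups of responses are nondegenerate. The two corollaries below are proved in the Appendix.

**Corollary 1.** *In Theorem 1, let $\mathscr A$ be the simplex and let $\sum_w(h_w-1)>\kappa$. Suppose that $E(\mathbf Z\mathbf Z'1_{\mathcal C})\succeq c_0I$, with $c_0>0$ fixed, for every joint cell $\mathcal C$ of the slices of at most $\kappa(p-\kappa)+1$ responses. Then both approximations hold in Kolmogorov distance, and $\Pr(\hat T_\kappa>\hat c_\kappa)\to\alpha$.*

Rank tests can overreject when the true rank is below the hypothesized one (Chen and Fang, 2019). To cover this case, and also weak directions, we switch critical values in the manner of Andrews and Cheng (2012). Choose $\omega_n\to\infty$ and put
$$\tilde c_m=\begin{cases}\hat c_m,&\text{if }m\ge1\text{ and }\hat T_{m-1}>\omega_n\ell^3,\\ \hat c_0,&\text{otherwise.}\end{cases}\tag{14}$$
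Let $\Delta_m=\max_{a\in\mathscr A}\sum_{j>m}\rho_j\{\Theta(a)\}$ measure the signal beyond $m$ directions.

**Corollary 2.** *Assume only (C1) and (C2), and fix $m<p$ and $\varepsilon>0$.*

*(a) If $\kappa\le m$, then $\limsup\Pr(\hat T_m>\tilde c_m+\varepsilon)\le\alpha$.*

*(b) If $n\Delta_m/\ell\to\infty$, then $\Pr(\hat T_m>\tilde c_m+\varepsilon)\to1$.*

*(c) If $\kappa=m\ge1$ and $n\lambda/(\omega_n\ell^3)\to\infty$, then $\Pr(\tilde c_m=\hat c_m)\to1$.*

### 4.2. Algorithm

For the whole simplex the procedure is as follows.

1. Compute $\hat C_w$ and $\hat\Theta_w$ for every response, and set $m=0$.
2. Minimize $n\max_w\operatorname{tr}(P\hat\Theta_w)$ over $0\preceq P\preceq I$ with $\operatorname{tr}P=p-m$. This semidefinite program gives $\hat T_m$ and $\hat P$.
3. Draw signs repeatedly and evaluate (4) to obtain $\hat c_m$. Each evaluation is a convex problem in $m(p-m)$ variables.
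4. If $\hat T_m\le\tilde c_m+\varepsilon$, report $\hat\kappa=m$. Otherwise increase $m$ and return to step 2, reporting $p$ if every test rejects.

Under (C1) and (C2), Corollary 2 gives $\limsup\Pr(\hat\kappa>\kappa)\le\alpha$. If also $n\lambda/\ell\to\infty$, then $\Pr(\hat\kappa<\kappa)\to0$, because $\Delta_m\ge\lambda$ for $m<\kappa$.

## 5. A study of the conditions

In these examples each value of a response forms one slice. From Section 5.2 on, $\mathscr A$ is the simplex and $q\to\infty$. Let $\bar\Phi$ be the standard normal tail, and define $t_n$ by $2q\bar\Phi(t_n^{1/2})=1$. Then $t_n\sim2\ell$, and for independent standard normal variables $\zeta_w$,
$$\Pr\Big(\max_{w\le q}\zeta_w^2\le t_n+t\Big)\to\exp(-e^{-t/2}).\tag{15}$$

### 5.1. Weights chosen by preliminary tests

Fix $q$. Let $\mathbf Z\sim N(0,I_2)$ and $Y_1=\mathrm{sign}(Z_1)$, and let $Y_2,\dots,Y_q$ be independent random signs, independent of $\mathbf Z$. Then $\kappa=1$.

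Each $\hat\Theta_w$ has rank at most one. Lue's rule therefore gives equal weights to the responses with $n\operatorname{tr}\hat\Theta_w>t_0$, where $t_0$ is the upper 5% point of $\chi_2^2$. Applying (10) to each of the finitely many possible weight vectors with $a_1>0$ gives
$$\hat T_1(\hat a)\to_d\frac1{1+|J|}\sum_{w\in J}\zeta_{w2}^2,\qquad J=\{w\ge2:\zeta_{w1}^2+\zeta_{w2}^2>t_0\},$$
with independent standard normal $\zeta_{wj}$.

Treating the selected weights as fixed gives instead the reference law $\chi^2_{|J|}/(1+|J|)$. As $q$ increases, the reference law concentrates at 1, while the actual limit concentrates at $1+t_0/2\approx4$. The limiting rejection probability thus tends to one. This mechanism is consistent with the empirical size of 0.203 at nominal level 0.05 in Table 1 of Lue (2009), whose model has three irrelevant responses.

### 5.2. Strength of the weakest direction

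**Proposition 3.** *Let $q\to\infty$, $\ell^3=o(n)$ and $c>0$. There are laws satisfying (C1) and (C2), with $p=2$, $\kappa=1$ and $\ell^3/(n\lambda)=c$ for large $n$, such that $\liminf L(\hat T_1,\chi)>0$.*

**Proof.** Let $\mathbf Z$ be uniform on $\{-1,1\}^2$. Let $Y_1=\pm1$ with $E(Y_1|\mathbf Z)=\lambda^{1/2}Z_1$. For $w\ge2$, let $Y_w$ be $1\{Z_1=Z_2\}$ times an independent random sign. Then $\Theta_1=\operatorname{diag}(\lambda,0)$, and the other $\Theta_w$ vanish.

For $w\ge2$, the coordinates of $g_w$ in a suitable orthonormal basis of $f_w^\perp$ are $(\sqrt2Y_w,Z_1Z_2)$. Since $Z_1Y_w=Z_2Y_w$, (7) gives, uniformly in $w\ge2$,
$$\sqrt n\,\hat C_w=\begin{pmatrix}S_w&\sqrt n\bar Z_2\\S_w&\sqrt n\bar Z_1\end{pmatrix}+o_p(\ell^{-1/2}),\qquad S_w=(2/n)^{1/2}\sum_iZ_{i2}Y_{iw}.$$

The minimization defining $N(W)$ cancels the first block and leaves the others unchanged. Hence
$$N(W)^2=\max_{w\ge2}S_w^2+n\bar Z_1^2,$$
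and $\chi$ has the law of $\max_{w\ge2}\zeta_w^2+\zeta_1^2$. By (15), $\chi-t_n$ has a limit law. By Step 4, $N(W)^2-t_n$ has the same limit. In particular, $\max_{w\ge2}S_w^2=\{2+o_p(1)\}\ell$.

Put $\theta=c^{1/2}/\ell$. Proposition 1 gives
$$\hat T_1\le n\|(\tilde\Gamma_0-\theta\tilde\Gamma_1)'\hat C\|^2.$$
The first block contributes $\{1+o_p(1)\}\ell$, since $\theta^2n\lambda=\ell$. The largest of the others contributes
$$(1-\theta)^2\max_{w\ge2}S_w^2+n\bar Z_1^2+o_p(1)=N(W)^2-4c^{1/2}+o_p(1),$$
which is asymptotic to $2\ell$ and so dominates. Thus $\hat T_1-t_n$ is bounded above by a variable whose limit law is that of $\chi-t_n$ shifted down by $4c^{1/2}$. $\square$

A direction can therefore be detected with probability tending to one while it is still too weak for the weighted chi-squared approximation.

### 5.3. Number of responses

Koike (2021) used skewed independent coordinates to show that Gaussian approximation of maxima can fail when $\log^3d\asymp n$. We adapt that idea to the SIR statistic and its bootstrap.

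**Proposition 4.** *Let $p=1$, and let $Z,Y_1,\dots,Y_q$ be iid, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Suppose $\ell^3/n\to c\in(0,\infty)$, and put $\gamma=(9c/8)^{1/2}$. Then*
$$\Pr(\hat T_0\le t_n+t)\to\exp(-e^{-t/2}\cosh\gamma),$$
*whereas $\chi$ has the limit (15). Moreover,*
$$\liminf\Pr(\hat T_0>\hat c_0+\varepsilon)\ge1-\exp(-\alpha e^{-\varepsilon/2}\cosh\gamma),$$
*and this bound tends to one as $c\to\infty$.*

**Proof.** We use Cramér's expansion for bounded summands (Feller, 1943). Let $S$ be a sum of independent centered variables bounded by $Kn^{-1/2}$, with $\operatorname{var}S=1$. If $x\to\infty$ and $x=O(n^{1/6})$, then, uniformly over such sums,
$$\Pr(S>x)\sim\bar\Phi(x)\exp(x^3ES^3/6).$$

Here $n\hat\Theta_w=S_w^2/\hat\sigma_w^2$, where
$$S_w=n^{-1/2}\sum_i\hat Z_iY_{iw},\qquad\hat\sigma_w^2=1+\tfrac32\bar Y_w-\bar Y_w^2.$$
Condition on the predictors. We may assume that the $\hat Z_i$ are bounded and that $n^{-1}\sum\hat Z_i^3\to3/2$. For $x=(t_n+t)^{1/2}$ we have $x^3/\sqrt n\to(8c)^{1/2}$, so
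$$q\Pr(|S_w|>x)\to e^{-t/2}\cosh\gamma.$$

We check that dividing by $\hat\sigma_w$ does not alter this limit. Put $U=\sqrt n\bar Y_w$ and fix $\delta\in(0,1)$.

- The event $|U|>2x$ has probability $o(1/q)$, by Bernstein's inequality.
- If $\delta x<|U|\le2x$, then $|S_w|>x\min(1,\hat\sigma_w)$ implies $|S_w|+\delta|U|\ge(1+\delta^2)x-K/x$. The four sums $\pm S_w\pm\delta U$ have variance $1+\delta^2$, because $\sum\hat Z_i=0$. Bernstein's inequality bounds the probability by $q^{-1-\delta^2+o(1)}$.
- If $|U|\le\delta x$, then $|x\hat\sigma_w-x|\le K\delta/x$. Such a change of threshold multiplies the tail probability by $e^{O(\delta)}+o(1)$.

Let $\delta\downarrow0$. Conditional independence over $w$ now gives the first assertion. The variables $ZY_w$ are uncorrelated with variance one, so (15) applies to $\chi$.

The $w$th bootstrap sum has conditional third moment zero and conditional variance
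$$v_w=n^{-1}\sum_i\hat Z_i^2(Y_{iw}-\bar Y_w)^2/\hat\sigma_w^2.$$
By Hoeffding's inequality, $x^2\max_w|v_w-1|\le K$ with probability tending to one. The $v_w$ are identically distributed, and $x^2(v_1-1)\to_p0$. The union bound, Cramér's expansion and bounded convergence give
$$E^*1\{T_0^*>x^2\}\le\{1+o_p(1)\}\sum_w2\bar\Phi(x/v_w^{1/2})=e^{-t/2}+o_p(1).$$
Thus $\Pr(\hat c_0\le t_n+t)\to1$ whenever $e^{-t/2}<\alpha$. The last assertion follows from the first. $\square$

### 5.4. Power

**Proposition 5.** *Fix $m<p$, and let $q\to\infty$ with $\ell^3=o(n)$. Consider any test with asymptotic level $\alpha$ for $\kappa=m$ under (C1)–(C3). Its power is at most $\alpha+o(1)$ along some laws satisfying (C1), (C2) and $\Delta_m\ge\log q/\{2(m+1)n\}$.*

**Proof.** Under the null, let $\mathbf Z$ be uniform on $\{-1,1\}^p$, let $Y_w=Z_w$ for $w\le m$, and let the other responses be independent random signs.

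The $w$th alternative, for $w>m$, changes only $Y_w$, so that $E(Y_w|\mathbf Z)=\theta Z_{m+1}$ with $\theta^2=\log q/(2n)$. Equal weights on $1,\dots,m,w$ give $\Delta_m\ge\theta^2/(m+1)$.

Under the null, the likelihood ratios $\prod_i(1+\theta Z_{i,m+1}Y_{iw})$ are uncorrelated and have second moments $(1+\theta^2)^n\le q^{1/2}$. Their average tends to one in mean square. The average power therefore differs from the null rejection probability by $o(1)$. $\square$

## 6. Conclusion

For a fixed number of predictors and nonrandom slices with probabilities bounded below, the weighted chi-squared theory of mrSIR extends to the maximum over all weightings of many dependent responses. With bounded predictors, the approximation holds when $\ell^3$ is small relative to both $n$ and $n\lambda$, and it can fail at either boundary. The modified test keeps its asymptotic level without the condition on $\lambda$ and detects further directions at the optimal order.

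The examples limit this approximation and do not rule out other calibrations for larger $q$. We have not treated growing $p$ or slices defined by sample quantiles, and we have not studied finite-sample performance.

## Appendix

**Proof of Lemma 1.** We use the smooth maximum, as in Chernozhukov et al. (2013). Put $\beta=1/(144b)$ and
$$F(x)=\beta^{-1}\log\sum_je^{\beta x_j},\qquad\phi(t,x)=EF(x+\sqrt{1-t}\,S^G),\qquad\pi_j=\partial\phi/\partial x_j.$$
The $\pi_j$ are positive and sum to one, and $0\preceq\nabla^2\phi\preceq\beta\operatorname{diag}(\pi)$. Each $\log\pi_j$ is $2\beta$-Lipschitz in $x$ for the maximum norm. It is also concave in $x$ by Prékopa's theorem, since $\partial_jF$ and the Gaussian density are log-concave.

Fix $t$, $x$ and $u$ with $\max_j|u_j|\le b$, and suppress $t$. Define
$$z_j=u'\nabla\log\pi_j(x),\qquad V_j=\log(1+z_j),\qquad\mathcal I=\sum_j\pi_j(x)z_j^2.$$
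Then $\sum_j\pi_j(x)z_j=0$ and $|V_j|\le2|z_j|\le4\beta b$. For $0\le\theta\le1$, log-concavity gives
$$r_j(\theta):=\pi_j(x+\theta u)-\pi_j(x)(1+\theta z_j)\le\pi_j(x)(e^{\theta z_j}-1-\theta z_j)\le\theta^2\pi_j(x)z_j^2.$$
The $r_j(\theta)$ sum to zero, so $\sum_j|r_j(\theta)|\le2\theta^2\mathcal I$. Integrating $\sum_ju_jr_j(\theta)$ over $\theta$ yields
$$|\phi(x+u)-\phi(x)-u'\nabla\phi(x)-\tfrac12u'\nabla^2\phi(x)u|\le\tfrac23b\mathcal I.\tag{16}$$

Since $(1+z)\log(1+z)\ge z+z^2/3$ for $|z|<1$, we also have
$$\sum_j\pi_j(x+u)V_j\ge(1/3-8\beta b)\mathcal I.$$
Let $\sigma=\pm1$. On the segment from $x+u$ to $x+u+4\sigma bV$, we have $\pi_j\le2\pi_j(x)$. Taylor's formula gives
$$\sigma\{\phi(x+u+4\sigma bV)-\phi(x+u)\}\ge4b(1/3-8\beta b)\mathcal I-64\beta b^2\mathcal I=\tfrac23b\mathcal I.$$
Combining this with (16),
$$\sigma\{\phi(x+u+4\sigma bV)-\phi(x)-u'\nabla\phi(x)-\tfrac12u'\nabla^2\phi(x)u\}\ge0.\tag{17}$$

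Take a Poisson process of rate $n$ on $[0,1]$, with $\nu$ points and iid marks $U_1,U_2,\dots$. Start a process at $X_0=c$. At a point $t$ with mark $u$, let it jump by $u+4\sigma bV$, with $V$ evaluated at $(t,X_{t-},u)$. We have $EU_1=0$ and $\partial_t\phi=-(n/2)E(U_1'\nabla^2\phi\,U_1)$. Dynkin's formula and (17) therefore give
$$\sigma\{EF(X_1)-EF(c+S^G)\}\ge0.$$

Write $S_k=\sum_{i\le k}U_i$. Then $X_1=c+S_\nu+4\sigma b(\log\varrho_j)_j$, where $\varrho_j$ is the product of the factors $1+z_j$ over the jumps. Each $z_j$ is linear in the current mark, so $E\varrho_j=1$. By Jensen's inequality, $E\max_j\log\varrho_j\le\log d$. Also
$$\sigma F(X_1)\le\sigma F(c+S_\nu)+4b\max_j\log\varrho_j.$$
Using both signs and $0\le F(c+x)-\psi(x)\le144b\log d$, we obtain
$$|E\psi(S_\nu)-E\psi(S^G)|\le148\,b\log d.$$

To replace $\nu$ by $n$, put $m_k=E\psi(S_k)$. Evaluating at a coordinate that attains $\psi(S_k)$ shows that
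$$\sum_{i\le k}\{\psi(S_k)-\psi(S_k-U_i)\}\le\max_jS_{kj}.\tag{18}$$
Jensen's inequality and the sub-Gaussian maximal inequality then give $0\le m_k-m_{k-1}\le b\{2(\log d)/k\}^{1/2}$. Since $E|\sqrt\nu-\sqrt n|\le1$,
$$E|m_\nu-m_n|\le2b(2\log d)^{1/2}\le4b\log d.$$
This proves the first inequality.

The first inequality also applies to the vectors $e_iU_i$. It remains to bound the variance of $\Psi=E^*\psi(S^*)$, for which we use the self-bounding argument for Rademacher averages (Boucheron et al., 2013). Put $\Psi_i=E^*\psi(S^*-e_iU_i)$. Then $0\le\Psi-\Psi_i\le b$, and (18) gives $\sum_i(\Psi-\Psi_i)\le E^*\max_jS_j^*$. By the Efron–Stein inequality,
$$\operatorname{var}\Psi\le\sum_iE(\Psi-\Psi_i)^2\le b\,E\max_jS_j^*.\qquad\square$$

**Proof of Corollary 1.** The arrays $G$ and $DM$ lie in $\mathscr X=\{x:x_wf_w=0\text{ for all }w\}$. Because $\sum_w(h_w-1)>\kappa$, the arrays $DM$ form a proper subspace of $\mathscr X$, and $N_\eta>0$ off this subspace.

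Restrict the $v_j$ in (11) to $\mathscr X$ and discard the redundant ones. Each remaining $v_j$ equals $N_\eta$ on a nonempty open set, so $v_j(x)=N_\eta(x)=1$ for some $x\in\mathscr X$. After subtracting a suitable $DM$, we have $|x|_\infty=N(x)\le2$. Represent $v_j$ as $\sum_w\operatorname{tr}(y_w'x_w)$, where $y\in\mathscr X$ has at most $r$ nonzero blocks. Then $\sum_w|y_w|\ge1/2$, and so $\sum_w|y_w|^2\ge1/(4r)$.

Summing over the joint cells of these responses gives
$$\operatorname{var}v_j(G)=E\Big(\mathbf Z'\Gamma_0\sum_wy_wg_w\Big)^2\ge c_0\sum_{\mathcal C}\Big|\sum_wy_wg_w(\mathcal C)\Big|^2\ge c_0\sum_w|y_w|^2\ge\frac{c_0}{4r}.$$
For the second inequality, weight each cell by the product of its marginal probabilities and use $\operatorname{var}g_w=I-f_wf_w'$.

Nazarov's inequality states that the maximum of $d$ centered jointly normal variables with variances at least $\sigma^2$ has density at most $\{(2\log d)^{1/2}+2\}/\sigma$ (Chernozhukov et al., 2017). Take $\eta=u^2$ in (11). By (5) and Markov's inequality, $\ell^{1/2}\{N(G)-N_\eta(G)\}$ exceeds $u$ with probability at most $Ku$. Hence, for $0<u<1/2$,
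$$\sup_t\Pr\{|\ell^{1/2}N(G)-t|\le u\}\le Ku\{\log(1/u)\}^{1/2}.$$
This bound is uniform in $n$, so (10) and (12) yield convergence in Kolmogorov distance. That distance is unchanged by the map $t\mapsto t^2/\ell$ on $[0,\infty)$. Since $\chi$ has a continuous law, the rejection probability tends to $\alpha$. $\square$

**Proof of Corollary 2.** The quantity $\{\hat T_j(a)/n\}^{1/2}$ is the Frobenius distance from $(a_1^{1/2}\hat C_1,\dots,a_q^{1/2}\hat C_q)$ to the matrices of rank at most $j$. Thus (7) gives
$$\hat T_j^{1/2}=\{1+o_p(1)\}(n\Delta_j)^{1/2}+O_p(\ell^{1/2}).\tag{19}$$
By (9), $T_m^*\le T_0^*=O_p(\ell)$, so $\hat c_m\le\tilde c_m\le\hat c_0=O_p(\ell)$. Part (b) follows. Part (c) follows from (19) and $\Delta_{\kappa-1}=\lambda$.

For (a), the case $m=0$ is Theorem 1. For $m\ge1$, pass to a subsequence on which $\kappa$ is constant and $n\Delta_{m-1}/\ell^3$ either diverges or stays bounded.

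If it diverges, then $\kappa=m$ and (C3) holds. Theorem 1 applies, since $\tilde c_m\ge\hat c_m$.

If it stays bounded, (14) and (19) give $\Pr(\tilde c_m=\hat c_0)\to1$. By Proposition 1, (8) and (9),
$$\hat T_m\le\hat T_\kappa\le\|W\|^2+o_p(1),\qquad T_0^*\ge\|\Gamma_0'\hat W^*\|^2=\|W^*\|^2+o_p(1).$$
Steps 3 and 4 with $M=0$ approximate both right-hand sides by $\|G\|^2$. The quantile argument used for (13) completes the proof. $\square$
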